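# WHEN ARE BAYES RULES CONSISTENT IN INFORMATION?

Claude

*Autonomous unpublished manuscript*

Suppose that $X_1,X_2,\ldots$ are drawn independently from a distribution $P_0$ on a standard Borel space, with density $p_0$ relative to a $\sigma$-finite measure $\lambda$. A prior $\mu$ on densities, with $p(x)$ jointly measurable in $(p,x)$, determines the Bayes rule and its loss,

$$\hat p_n(x)=\frac{\int p(x)\prod_{i\le n}p(X_i)\,d\mu}{\int\prod_{i\le n}p(X_i)\,d\mu},\qquad \Delta_n=D(P_0\|\hat P_n)=\int\log\frac{p_0}{\hat p_n}\,dP_0 .$$

The standard assumption is that the prior charges every information neighborhood $B_\varepsilon=\{P:D(P_0\|P)<\varepsilon\}$:

$$\mu(B_\varepsilon)>0\quad\text{for all }\varepsilon>0. \tag{1}$$

The amount of prior mass near $P_0$ is measured by

$$R_n=\inf_{\varepsilon>0}\Big\{n\varepsilon+\log\frac1{\mu(B_\varepsilon)}\Big\}.$$

The sequence $R_n$ is nondecreasing. The index of resolvability $R_n/n$ (see [2]) is nonincreasing, and it tends to zero exactly when (1) holds.

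Barron [1] asked whether (1) forces $\Delta_n\to0$, in expectation or almost surely. For each question we find all $P_0$ for which the answer is yes. For every $P_0$ we also find exactly which growth rates of $R_n$ guarantee convergence in expectation. The deciding quantity is

$$v_n=\text{the expected number of values that occur exactly once among }X_1,\ldots,X_n .$$

Thus $v_n/n$ is the mean of the Good–Turing estimate of the missing mass [3].

## 1. The Problem and Its Answer.

**Theorem 1:** *Fix $P_0$.*

*(a) Every prior satisfying (1) has $E\Delta_n\to0$ if and only if $\sup_n v_n<\infty$. This holds exactly when $P_0$ is discrete and its positive masses $a_1\ge a_2\ge\cdots$ satisfy*

$$\sup_j\ \frac1{a_j}\sum_{i\ge j}a_i<\infty .$$

*Otherwise some prior satisfying (1) has $\limsup E\Delta_n=\infty$.*

*(b) Every prior satisfying (1) has $\Delta_n\to0$ almost surely if and only if $P_0$ has finite support. Otherwise some prior satisfying (1) has $\limsup\Delta_n=\infty$ almost surely.*

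For a Poisson or geometric distribution, then, the first question has answer yes and the second has answer no. The decay condition in (a) also arises in occupancy theory [4].

Call a positive sequence $\rho_n$ a *gauge* if $\rho_n$ is nondecreasing and unbounded and $\rho_n/n$ is nonincreasing with limit zero. Our main result is the following criterion.

**Theorem 2:** *For any $P_0$ and any gauge $\rho_n$, the following are equivalent.*

*(a) $E\Delta_n\to0$ for every prior with $R_n=O(\rho_n)$.*

*(b) $\Delta_n\to0$ in probability for every prior with $R_n=O(\rho_n)$.*

*(c) $P_0$ has at least one atom, and*

$$\frac{\rho_n}{n}\sqrt{v_n}\to0 .$$

Here are some cases.

| True distribution | Gauges that guarantee $E\Delta_n\to0$ |
|---|---|
| Poisson, geometric | all |
| discrete, $a_j\asymp e^{-\sqrt j}$ | $\rho_n=o(n/\sqrt{\log n})$ |
| discrete, $a_j\asymp j^{-\beta}$, $\beta>1$ | $\rho_n=o(n^{1-1/(2\beta)})$ |
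| an atom and a nonatomic part | $\rho_n=o(\sqrt n)$ |
| no atoms | none |

**Remark:** A bounded $R_n$ always suffices, because $\sum_{k<n}E\Delta_k\le R_n$ by the argument in [1]. Theorem 2 describes what prior mass alone can guarantee. A particular prior may be consistent although (c) fails. We do not determine which gauges guarantee almost sure convergence.

For continuous data, the last line of the table makes it natural to restrict the model. Call a Lebesgue density on $\mathbb R^d$ *unimodal* if $\{p\ge t\}$ is compact and convex for every $t>0$. Log-concave densities, taken upper semicontinuous, are unimodal and have finite entropy.

**Theorem 3:** *Let $\lambda$ be Lebesgue measure on $\mathbb R^d$.*

*(a) If $d=1$ and $\int p_0|\log p_0|\,d\lambda<\infty$, then every prior on unimodal densities satisfying (1) has $E\Delta_n\to0$.*

*(b) Let $p_0$ be log-concave. In every dimension, some prior on log-concave densities satisfies (1) and has $\limsup\Delta_n=\infty$ almost surely. If $d\ge2$, some prior on log-concave densities satisfies (1) and has $\limsup E\Delta_n=\infty$.*

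*(c) Let $d\ge2$, and let $p_0$ be log-concave, zero outside a ball, and bounded away from zero inside it. For a gauge $\rho_n$, every prior on log-concave densities with $R_n=O(\rho_n)$ has $E\Delta_n\to0$ if and only if*

$$\rho_n=o\big(n^{(d+3)/(2d+2)}\big).$$

So in the log-concave model, whatever the true member, condition (1) guarantees consistency in expectation if and only if $d=1$.

## 2. Conditions for Consistency.

The argument in [1] shows that the average of $\hat p_0,\ldots,\hat p_n$ has risk at most $R_n/n$. Such averages are developed further in [5] and [6]. For the posterior itself, (1) gives weak consistency (Schwartz [7]). Hellinger consistency follows under entropy or summability conditions [8], [9]. It has also been obtained from prior mass in particular models, including certain Gaussian mixtures [10] and log-concave densities on the line [11].

Hellinger consistency does not control $\Delta_n$, which is sensitive to severe underestimation on small sets. Mourtada [12] analyzes such sets, and their relation to the missing mass, for smoothed frequency estimators on finite alphabets. The bounds below hold for priors of unspecified form.

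Let $K_n$ be the expected number of distinct values among $X_1,\ldots,X_n$.

**Theorem 4:** *Suppose $P_0$ has an atom. There is a constant $C$, depending only on the mass of the largest atom, such that for every prior satisfying (1) and every $n\ge1$,*

$$E\Delta_n\le C\,\frac{1+R_n}{n}\sqrt{K_n}. \tag{2}$$

*If also $\limsup v_n/K_n>0$, there is a $c>0$, depending only on $P_0$, such that for every gauge some prior has $R_n\le2\rho_n+O(1)$ and $E\Delta_n\ge c\rho_n\sqrt{K_n}/n$ for infinitely many $n$.*

The second statement covers power laws and distributions with both atomic and nonatomic parts. For these, the worst-case risk of the Bayes rule exceeds the bound for the averaged rule by a factor of exact order $\sqrt{K_n}$.

To pass from $K_n$ to $v_n$, and to treat shape constraints, we use a second bound. Let $\mathcal H$ be a countable family of measurable sets which contains $\emptyset$ and is closed under finite unions. Let $\mathcal H^\sigma$ consist of all unions of its members. Say that $p$ *has shape* $\mathcal H$ if each set $\{p<t\}$, $t>0$, agrees on $\{p_0>0\}$ with a member of $\mathcal H^\sigma$. With $N_n(H)$ the number of $X_1,\ldots,X_n$ in $H$, put

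$$\Gamma_n=\sup_{H\in\mathcal H}\Big(P_0(H)-\frac{N_n(H)}n\Big),\qquad \omega_n=E\sup_{H\in\mathcal H}\big(nP_0(H)-2N_n(H)\big).$$

Both suprema are unchanged if taken over $\mathcal H^\sigma$.

**Theorem 5:** *Suppose that $\int p_0|\log p_0|\,d\lambda<\infty$ and $E\Gamma_n\to0$. Let $\mu$ satisfy (1) and be carried by densities of shape $\mathcal H$. If $R_n\sqrt{\omega_n}/n\to0$, then $E\Delta_n\to0$.*

Here $\omega_n\le2nE\Gamma_n=o(n)$, so $R_n=O(\sqrt n)$ is enough in every such model.

The upper bounds rest on two lemmas. Write $X^n=(X_1,\ldots,X_n)$ and

$$L_n=\int\prod_{i\le n}\frac{p(X_i)}{p_0(X_i)}\,d\mu,\qquad F_n=-\log L_n,\qquad u_n=\log\frac{p_0}{\hat p_n}.$$

Then $u_n(X_{n+1})=F_{n+1}-F_n$. Let $\tilde E$ denote expectation when $X^n$ is drawn from $P_0^n$ and $p$ is then drawn from the posterior.

**Lemma 1:** *Assume (1).*

*(a) If $E[\xi^2\mid X_i]\le s^2$ almost surely for each $i\le n$, then $E|F_n\xi|\le3(1+R_n)s$.*

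*(b) If $\int_{\{p_0>0\}^n}e^{\Psi(p,x^n)}dP^n\le1$ for $\mu$-almost every $p$, then $\tilde E\Psi\le EF_n\le R_n$.*

Part (b) is the familiar change-of-measure inequality (see [13]), combined with the bound on $EF_n$ from [1].

The next lemma is the main tool. It allows us to ignore the region that the sample covers poorly, at a cost governed by the square root of that region's probability.

**Lemma 2:** *Assume (1). Let $n\ge2$, $V\ge1$ and $0<\alpha\le1$. For each integer $m\in[n/2,n]$ let $w_m(x)=w_m(x;X^m)$ be a bounded, nonnegative, measurable weight, and put $W_m=\int w_m\,dP_0$. Suppose that for all such $m$ and all $i\le n+1$, almost surely,*

*(i) $E\big[\int(1-w_m)^2dP_0\mid X_i\big]\le V/n$;*

*(ii) $E\big[(1-w_m(X_{m+1}))^2\mid X_{m+1}\big]\le V$;*

*(iii) $\Pr(W_m<\alpha\mid X_i)\le V/n^2$.*

*Then*

$$\alpha\,E\Delta_n\le\max_m E\int w_mu_n\,dP_0+48\,\frac{1+R_n}{n}\sqrt V .$$

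The proof averages over time, as in [1], but it averages the weights and leaves the estimator alone. Its covariance step resembles the bound of O'Donnell and Servedio [14] on the total influence of a monotone Boolean function.

## 3. Obstructions to Consistency.

Barron, Schervish and Wasserman [8] obtained a Hellinger-inconsistent posterior by combining a thin prior satisfying (1) with densities that track the data. We use the same division of the prior. To spoil the posterior mean, we arrange that exactly one of the tracking densities survives.

Call a finite list of sets $H_1,\ldots,H_M$ an *$(n,h)$-trap*, where $h>0$, if

$$h\le P_0(H_j)\le\tfrac12\quad\text{and}\quad(1-P_0(H_j))^{-n}\ge M/20\qquad\text{for every }j, \tag{3}$$

and, with probability at least $1/200$, exactly one entry of the list contains no point of $X^n$.

**Lemma 3:** *(a) If $P_0$ has no atoms, there is an $(n,1/2)$-trap for every $n$.*

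*(b) Given $k\ge400$ disjoint cells with probabilities in $[1/n,2/n]$, there is an $(n,\sqrt k/(40n))$-trap whose sets are unions of these cells.*

*(c) If $p_0$ is log-concave on $\mathbb R^d$ with $d\ge2$, then for each $k\ge400$ and all large $n$ there is an $(n,\sqrt k/(40n))$-trap whose sets are unions of open half-spaces.*

Part (a) uses the standard rank property of random binary matrices. Part (b) adapts Talagrand's random monotone Boolean function [15].

Now suppose that $P_0$ is not a point mass, and fix a function $\psi\le0$ with finite positive variance under $P_0$.

**Lemma 4:** *(a) Suppose there is an $(n,h_n)$-trap for each $n$ in an infinite set $T$. Then for every gauge there is a prior with $R_n\le2\rho_n+O(1)$ and*

$$\Pr(\Delta_n\ge h_n\rho_n/10)\ge1/400\quad\text{for infinitely many }n\in T.$$

*(b) If in addition $nh_n$ is unbounded on $T$, some prior satisfying (1) has $\limsup E\Delta_n=\infty$.*

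*(c) Given any family containing sets of arbitrarily small positive probability, there is a prior satisfying (1) with $\limsup\Delta_n=\infty$ almost surely.*

*Each of these priors is carried by countably many densities $p\le2p_0$. Each such density is either proportional to $p_0e^{\theta\psi}$ with $\theta>0$, or is the density of $P_0(\cdot\mid H^c)$ for a set $H$ from the traps or the given family.*

We prove the upper bounds first, then Lemmas 3 and 4, and finally Theorems 1–3. The letters $C,c$ denote positive constants that do not depend on $n$.

**Proof of Lemma 1.** Fix $\varepsilon>0$ and set $B=n\varepsilon+\log(1/\mu(B_\varepsilon))$. Let $g(x)$ be the average of $\log(p_0(x)/p(x))$ under $\mu(\cdot\mid B_\varepsilon)$. Jensen's inequality gives

$$F_n\le\log\frac1{\mu(B_\varepsilon)}+\sum_{i\le n}g(X_i),\qquad Eg\le\varepsilon,\qquad Ee^{-g}\le1 .$$

Since $EL_n\le1$, we have $\Pr(F_n<-t)\le e^{-t}$, so $E(F_n^-)^2\le2$. In particular $F_n$ is integrable and $0\le EF_n\le R_n$.

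The function $y+e^{-y}-1$ dominates both $\min(y,1)^2/3$ and $(y-1)_+$, and its expectation at $y=g(X_1)$ is at most $\varepsilon$. Hence $g_1=\min(g,1)$ and $g_2=(g-1)_+$ satisfy $Eg_1\le\varepsilon$, $Eg_1^2\le3\varepsilon$ and $Eg_2\le\varepsilon$. Consequently

$$|F_n|\le F_n^-+B+\Big|\sum_{i\le n}(g_1(X_i)-Eg_1)\Big|+\sum_{i\le n}g_2(X_i).$$

Multiply by $|\xi|$ and take expectations. Use Cauchy–Schwarz on the first three terms, and condition on $X_i$ in the $i$th term of the last sum. This gives

$$E|F_n\xi|\le s\big(\sqrt2+B+\sqrt{3B}+B\big)\le3(1+B)s .$$

Taking the infimum over $\varepsilon$ proves (a). For (b), Fubini's theorem gives $\tilde Ee^{\Psi-F_n}\le1$, and we apply $y\le e^y-1$. ∎

**Proof of Lemma 2.** Put $Z_m=W_m-w_m(X_{m+1})$. Then

$$\begin{aligned}
E[W_m\Delta_n]-E\int w_mu_n\,dP_0&=E\big[(F_{n+1}-F_n)(W_m-w_m(X_{n+1}))\big]\\
&=E\big[F_{n+1}(W_m-w_m(X_{n+1}))\big]\\
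&=E[F_{n+1}Z_m].
\end{aligned}\tag{4}$$

The second equality holds because $W_m-w_m(X_{n+1})$ has mean zero given $X^n$. The third follows by exchanging $X_{m+1}$ and $X_{n+1}$, which changes neither $X^m$ nor $F_{n+1}$.

Let $\xi$ be the average of the $Z_m$. It has between $n/2$ and $n$ terms. Condition on one observation $X_i$. The $Z_m$ with $m+1\ne i$ are still martingale differences, so by (i) their sum has conditional second moment at most $V$. The remaining term, if there is one, has conditional second moment at most $4V$, by (i) and (ii). Thus $E[\xi^2\mid X_i]\le(6\sqrt V/n)^2$, and Lemma 1(a) gives

$$E[F_{n+1}\xi]\le18(1+R_{n+1})\sqrt V/n .$$

The same lemma and (iii) give

$$E[\Delta_n1\{W_m<\alpha\}]=E[(F_{n+1}-F_n)1\{W_m<\alpha\}]\le6(1+R_{n+1})\sqrt V/n .$$

Since $\Delta_n\ge0$, we have $\alpha\Delta_n\le W_m\Delta_n+\Delta_n1\{W_m<\alpha\}$. Average (4) over $m$ and use $R_{n+1}\le2R_n$. ∎

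**Proof of inequality (2).** Write $a(x)=P_0\{x\}$ and $a_1=\max_xa(x)$, and define

$$\kappa_n=nP_0\{x:a(x)\le1/n\}.$$

For $n\le2/a_1$, the bound $E\Delta_n\le EF_{n+1}\le2R_n$ is enough. For larger $n$, let $G=\{x:a(x)>1/n\}$ and $A=G^c$. Then $P_0(G)\ge a_1$ and $nP_0(A)=\kappa_n$. An atom of mass $a$ is observed with probability at least $\min(1,na)/2$, and observations from the nonatomic part are distinct. Hence $|G|+\kappa_n\le2K_n$.

Take $w_m(x)=N_m(\{x\})/(ma(x))$ on $G$, and $w_m=0$ on $A$. Given $X_i$, the variable $N_m(\{x\})-ma(x)$ has variance at most $ma(x)$ and mean at most 1 in absolute value. For $x\in G$ we have $ma(x)\ge1/2$, so

$$E[(1-w_m(x))^2\mid X_i]\le\frac{6}{na(x)}\le6 .$$

Thus the left side of (i) is at most $(\kappa_n+6|G|)/n$, and that of (ii) is at most 6. Since $W_m=N_m(G)/m$, Hoeffding's inequality bounds the left side of (iii), with $\alpha=a_1/2$, by $C/n^2$. Lemma 2 therefore applies with $V=CK_n$, where $C$ depends only on $a_1$.

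Let $\delta(p)=P(A)-P_0(A)$. By symmetry and Jensen's inequality,

$$nE\int w_mu_n\,dP_0=E\sum_{i\le n}1_G(X_i)u_n(X_i)\le\tilde E\sum_{i\le n}1_G(X_i)\log\frac{p_0(X_i)}{p(X_i)} .$$

The exponential of the last sum has $P^n$-integral at most $(P_0(G)+P(A))^n\le e^{n\delta(p)}$. By Lemma 1(b), the right side is at most $R_n+n\tilde E\delta$.

Apply Lemma 1(b) again, with $\Psi=(1-e^{-\eta})nP(A)-\eta N_n(A)$ and $\eta>0$. This gives $(1-e^{-\eta})\,n\tilde EP(A)\le R_n+\eta\kappa_n$. Since $1/(1-e^{-\eta})\le1+1/\eta$,

$$n\tilde E\delta\le(1+1/\eta)R_n+\eta\kappa_n .$$

The choice $\eta=K_n^{-1/2}$ completes the proof. ∎

**Proof of Theorem 5.** We remove a set of maximal excess mass, a device familiar from [16]. For $n/2\le m\le n$, let $H_m$ maximize

$$J_m(H)=nP_0(H)-16N_m(H)$$

over $\mathcal H^\sigma$. A jointly measurable maximizer exists. Indeed, for each subset of the first $m$ observations, form the union of all members of $\mathcal H$ that avoid it. Every $H\in\mathcal H^\sigma$ is contained in one of these $2^m$ sets having the same count, so we may take the best of them.

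The inequality $J_m(H\cup H_m)\le J_m(H_m)$ gives

$$P_0(H\setminus H_m)\le16N_n(H)/n\qquad\text{for all }H\in\mathcal H^\sigma. \tag{5}$$

Let $w_m$ be the indicator of $H_m^c$. We check the hypotheses of Lemma 2. For $n\ge8$, the integer $\ell=\lfloor n/3\rfloor$ satisfies $n/4\le\ell\le m-1$. Since $J_m(H_m)\ge0$, we have $N_m(H_m)\le\ell P_0(H_m)/4$. Given $i$, choose $\ell$ of the first $m$ observations other than $X_i$, and let $N'$ be their counting measure. Then

$$P_0(H_m)\le2Y/\ell,\qquad\text{where }Y=\sup_H\big(\ell P_0(H)-2N'(H)\big).$$

The variable $Y$ is independent of $X_i$ and has mean $\omega_\ell=o(\ell)$. Changing one observation changes it by at most 2. The bounded differences inequality [17] therefore gives $\Pr(Y>\ell/4)\le e^{-c\ell}$ for large $n$.

So Lemma 2 applies for large $n$ with $\alpha=1/2$ and $V=1+8\omega_\ell$. Its last term tends to zero, because $R_n/n\le R_\ell/\ell$. It remains to prove that

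$$\limsup_n\ \max_m E\int w_mu_n\,dP_0\le0. \tag{6}$$

Put $\varphi=-\log p$ and $\varphi_0=-\log p_0$. By Jensen's inequality, the expectation in (6) is at most $\tilde E\int w_m(\varphi-\varphi_0)\,dP_0$. Fubini's theorem applies here because $(\varphi-\varphi_0)^-\le p/p_0$.

Fix $t>0$ and let $\bar\varphi$ be $\varphi$ clipped to $[-2t,2t]$, so that $\varphi\le\bar\varphi+(\varphi-2t)_+$. Write $\mathbb P_n$ for the sample average. On $\{p_0>0\}$, each set $\{\varphi>y\}$ agrees with a member of $\mathcal H^\sigma$. Integrating over $y$, the definition of $\Gamma_n$ and (5) give

$$\int\bar\varphi\,dP_0\le\mathbb P_n\bar\varphi+4t\Gamma_n,\qquad\int w_m(\varphi-2t)_+\,dP_0\le16\,\mathbb P_n(\varphi-2t)_+ .$$

Therefore

$$\begin{aligned}\int w_m(\varphi-\varphi_0)\,dP_0\le{}&\ \mathbb P_n\bar\varphi+16\,\mathbb P_n(\varphi-2t)_+-\int\varphi_0\,dP_0\\&+4t\Gamma_n+\int_{H_m}(2t+|\varphi_0|)\,dP_0 .\end{aligned}\tag{7}$$

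The expectation of the second line tends to zero uniformly in $m$, since $EP_0(H_m)\le2\omega_\ell/\ell\to0$ and $\varphi_0$ is integrable.

For the first line, set $f_1=\bar\varphi-\max(\varphi_0,-t)$ and $f_2=(\varphi-\varphi_0-t)_+$. Then

$$e^{f_1}\le p_0/p+e^{-t},\qquad e^{f_2}\le1+e^{-t}p_0/p .$$

Each has $P$-integral at most $1+e^{-t}$. Lemma 1(b) gives $\tilde E\,\mathbb P_nf_j\le R_n/n+e^{-t}$ for $j=1,2$. Moreover,

$$\bar\varphi=f_1+\varphi_0+(-\varphi_0-t)_+,\qquad(\varphi-2t)_+\le f_2+(\varphi_0-t)_+ .$$

So the first line on the right of (7) has expectation at most

$$17\,(R_n/n+e^{-t})+16\int(|\varphi_0|-t)_+\,dP_0 .$$

Let $n\to\infty$ and then $t\to\infty$ to obtain (6). ∎

**Proof of Lemma 3.** (a) Partition the space into equally likely cells labeled $(u,y)\in\mathbb F_2^n\times\mathbb F_2$. For $\theta\in\mathbb F_2^n$ let $H_\theta=\{y\ne\theta\cdot u\}$. These $2^n$ sets have probability $1/2$, so (3) holds. The $n$ observed vectors $u$ are linearly independent with probability $\prod_{i\le n}(1-2^{-i})>1/4$. In that case exactly one $\theta$ fits all the observations.

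(b) Note that $n\ge k$. Put $s=\lfloor\sqrt k/20\rfloor\ge\sqrt k/40$. Sort the cells by probability, and form $s$ consecutive rows of $400s$ cells each. A cell of probability $\tau/n$, where $1\le\tau\le2$, is empty with probability between $e^{-\tau-4/n}$ and $e^{-\tau}$.

Let $U_r$ be the number of empty cells in row $r$, and put

$$Y_r=\frac{U_r}{EU_r}-1,\qquad Z=\prod_r\frac{U_r}{400s},\qquad z=\prod_r\frac{EU_r}{400s}\le e^{-1}.$$

The events that two different cells are empty are negatively correlated. Hence

$$E\Big(\sum_rY_r\Big)^2\le\sum_rEY_r^2\le\sum_r\frac1{EU_r}\le\frac{e^3}{400}<\frac1{16}.$$

With probability at least $1/2$, therefore, $|\sum Y_r|\le1/2$ and $\sum Y_r^2\le1/4$. Since $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$, on this event

$$e^{-3/4}\le Z/z\le e^{1/2}.$$

Form a random set by taking one uniformly chosen cell from each row. Given the sample, it is empty with probability $Z$. Draw $M=\lceil1/z\rceil$ such sets independently. On the event above, $Z\le e^{-1/2}$ and so $1-Z\ge e^{-2Z}$. The conditional probability that exactly one set is empty is then

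$$MZ(1-Z)^{M-1}\ge\exp(-3/4-2e^{1/2})>1/60 .$$

Some fixed list therefore has exactly one empty entry with probability at least $1/120$.

Each set $H$ in the list has $s/n\le P_0(H)\le2s/n\le1/2$. Let $\tau_r^-$ and $\tau_r^+$ be the extreme values of $\tau$ in row $r$. The sorting ensures that $\sum_r(\tau_r^+-\tau_r^-)\le1$. As $1/M\ge z/2$,

$$\frac{(1-P_0(H))^{-n}}M\ge\frac12\exp\Big(\sum_r\tau_r^--\sum_r\tau_r^+-\frac{4s}n\Big)\ge\frac{e^{-2}}2>\frac1{20}.$$

(c) We use three standard facts (see [18]). Marginals of log-concave densities are log-concave. The survival function of a log-concave density on the line is log-concave. Such a density is bounded by $1/\sigma$, where $\sigma$ is its standard deviation.

Put $\eta=10^{-3}k^{-2}$ and take $n>4$. For each unit vector $e$, let $H_e=\{e\cdot x>q_e\}$ have probability $2/n$. Call $e$ and $e'$ adjacent if $P_0(H_e\cap H_{e'})>\eta/n$. The quantile $q_e$ is continuous in $e$, so each direction is adjacent to all nearby directions. Since the sphere is connected for $d\ge2$, there is a finite path from the coordinate vector $e_1$ to $-e_1$. We claim that the length of a shortest path tends to infinity with $n$.

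Let $m_e$ and $\sigma_e$ be the mean and standard deviation of the first coordinate under $P_0(\cdot\mid H_e)$. Its law is log-concave. For adjacent $e,e'$, the minimum of the two densities has integral at least $\eta/2$. By Chebyshev's inequality, at least $\eta/4$ of this integral comes from the intersection of the intervals $m_e\pm4\sigma_e/\sqrt\eta$ and $m_{e'}\pm4\sigma_{e'}/\sqrt\eta$. So these intervals meet, and the density bound shows that the first has length at least $\eta\sigma_{e'}/4$. Thus

$$\sigma_{e'}+|m_{e'}-m_e|\le C_\eta\,\sigma_e. \tag{8}$$

Translate so that the first coordinate has median zero, and write $q=q_{e_1}>0$. Its survival function $S$ satisfies

$$S(q+y)/S(q)\le\exp\big(-y\log(n/4)/q\big)\qquad(y\ge0).$$

Hence $\sigma_{e_1}\le\sqrt2\,q/\log(n/4)$, whereas $m_{e_1}-m_{-e_1}\ge q$. Together with (8), this proves the claim.

Alternate vertices of a shortest path are pairwise nonadjacent. For large $n$ we thus have $k$ half-spaces of probability $2/n$ such that the set $O$ of points lying in two or more of them has probability at most $10^{-3}/n$. Remove $O$ to get disjoint cells, apply the construction in (b), and then replace each cell by its half-space.

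The sets only grow, and they still have probability at most $2s/n$, so (3) persists. Which sets are empty is unchanged unless the sample meets $O$. Finally, $1/120-10^{-3}>1/200$. ∎

**Proof of Lemma 4.** We first build the thin part of the prior. Let $p_\theta$ be proportional to $p_0e^{\theta\psi}$, and let $\sigma^2$ be the variance of $\psi$. As $\theta\downarrow0$, Taylor's theorem gives

$$D(P_0\|P_\theta)\sim\sigma^2\theta^2/2,\qquad-\log\int\sqrt{p_0p_\theta}\,d\lambda\sim\sigma^2\theta^2/8 .$$

For every small $\varepsilon>0$ there is therefore a density $q_\varepsilon\le2p_0$ of this form with $D(P_0\|Q_\varepsilon)=\varepsilon$ and $\int\sqrt{p_0q_\varepsilon}\,d\lambda\le e^{-\varepsilon/5}$.

Given a gauge, let $t_k=\min\{n:\rho_n\ge k\}$ and $\varepsilon_k=\rho_{t_k}/t_k$, so that $\varepsilon_k\to0$. Let $\mu_0$ put mass proportional to $e^{-k}$ on $Q_{\varepsilon_k}$, for all sufficiently large $k$.

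If $k>\rho_n$, then $n\varepsilon_k\le\rho_n$. Taking $k=\lfloor\rho_n\rfloor+1$ shows that every prior $\mu\ge\mu_0/2$ has $R_n\le2\rho_n+O(1)$, and so satisfies (1). If $k\le\rho_n$, then $n\varepsilon_k\ge\rho_n$. Hence the likelihood ratio $L_n^0$ belonging to $\mu_0$ satisfies

$$E\sqrt{L_n^0}\le C\sum_ke^{-k/2}e^{-n\varepsilon_k/5}\le Ce^{-\rho_n/5}. \tag{9}$$

We now add the tracking densities. Suppose we have times $n_1<n_2<\cdots$, numbers $0<y_j\le\rho_{n_j}$, and for each $j$ a list satisfying (3) at time $n_j$. Put $\pi_1=1/4$ and $\pi_{j+1}=\pi_je^{-y_j}/2$. Suppose also that

$$y_j\ge j\log(1/\pi_j),\qquad\Pr(X^{n_j}\text{ meets every set in the earlier lists})\ge1-2^{-j}. \tag{10}$$

Let $\nu_j$ be uniform on the distributions $P_0(\cdot\mid H^c)$, with $H$ running through the $j$th list. Set

$$\mu=\Big(1-\sum_j\pi_j\Big)\mu_0+\sum_j\pi_j\nu_j\ \ge\ \mu_0/2 .$$

At time $n_j$, the later lists contribute at most $\sum_{i>j}\pi_i\le e^{-y_j}$ to $EL_{n_j}$. Also $y_j\ge j$. Combine these facts with (9), (10), Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all large $j$, the components other than $\nu_j$ contribute at most $2e^{-y_j/5}$ to $L_{n_j}$.

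Suppose that exactly one entry $H$ of the $j$th list is empty. Its density contributes at least $\pi_j/20$ to $L_{n_j}$ and vanishes on $H$. The rest of that list contributes nothing. Since all the densities are at most $2p_0$,

$$\hat P_{n_j}(H)\le80\,P_0(H)\,e^{-y_j/5}/\pi_j .$$

The log-sum inequality on $\{H,H^c\}$ gives $\Delta_n\ge P_0(H)\big[\log(P_0(H)/\hat P_n(H))-1\big]$. Using (10), we conclude that almost surely, for all large $j$,

$$\Delta_{n_j}\ge P_0(H)\,y_j/10\quad\text{whenever }H\text{ is the only empty entry of the }j\text{th list}. \tag{11}$$

For (a), take $y_j=\rho_{n_j}$ and use the traps as lists. Choose the $n_j\in T$ successively, each large enough for (10). This is possible because $\pi_j$ depends only on earlier choices. Then (11) gives the assertion.

For (b), choose increasing $m_j\in T$ with $m_jh_{m_j}\ge4^j$. Apply (a) to the set $\{m_j\}$ and the gauge $\rho_n=\sum_j2^{-j}\min(n,m_j)$, for which $h_{m_j}\rho_{m_j}\ge2^j$.

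For (c), let the $j$th list be a single set $H_j$ of probability $h_j\in(0,1/2]$. Put $n_0=0$ and

$$c_j=\tfrac12\log(j+1),\qquad n_j=\lceil c_j/h_j\rceil,\qquad y_j=n_j/\sqrt{c_j}.$$

Choose the $h_j$ successively, so small that $n_j>n_{j-1}$, $n_{j-1}h_j\le2^{-j}$, and (10) holds. Then $\rho_n=\sup_j\min(n,n_j)/\sqrt{c_j}$ is a gauge with $\rho_{n_j}\ge y_j$.

The events that $X_{n_{j-1}+1},\ldots,X_{n_j}$ avoid $H_j$ are independent. Their probabilities are at least $e^{-2h_jn_j}\ge1/(e(j+1))$, so almost surely infinitely many occur. Almost surely, $X^{n_{j-1}}$ avoids $H_j$ for all large $j$. By (11), $\Delta_{n_j}\ge\sqrt{c_j}/10$ infinitely often. ∎

**Proof of Theorem 1, Theorem 2, and the rest of Theorem 4.** Let $\kappa_n^*=\max_{m\le n}\kappa_m$. For $1\le j\le n$, taking $m=\lfloor n/j\rfloor$ shows that $P_0\{a(x)\le j/n\}\le2j\kappa_n^*/n$. Summing over $j$,

$$n\int e^{-na(x)/8}\,dP_0\le2\kappa_n^*\sum_{j\ge1}je^{-(j-1)/8}=C\kappa_n^*. \tag{12}$$

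Since $v_n=n\int(1-a(x))^{n-1}dP_0$, it follows that

$$\kappa_n/e\le v_n\le C\kappa_n^*. \tag{13}$$

For a gauge, $\rho_n/n$ decreases to zero, so $\rho_n\sqrt{\kappa_n}/n\to0$ implies $\rho_n\sqrt{\kappa_n^*}/n\to0$. Thus the limit condition in Theorem 2(c) is unchanged if $v_n$ is replaced by $\kappa_n$ or by $\kappa_n^*$.

Split $\{a(x)\le1/n\}$ into countably many pieces of probability at most $1/n$. Grouping them greedily gives $\lfloor\kappa_n/2\rfloor$ disjoint cells with probabilities in $[1/n,2/n]$. By Lemma 3(b),

$$\text{there is an }(n,c\sqrt{\kappa_n}/n)\text{-trap whenever }\kappa_n\ge800. \tag{14}$$

*Theorem 2.* Clearly (a) implies (b). If $P_0$ has no atom, Lemmas 3(a) and 4(a) show that (b) fails. If the limit condition fails, then $\rho_n\sqrt{\kappa_n}/n$ is bounded away from zero on an infinite set, along which $\kappa_n\to\infty$. Then (14) and Lemma 4(a) show that (b) fails. So (b) implies (c).

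Assume (c). If $P_0$ has a nonatomic part, then $v_n\ge cn\ge cK_n$, and (2) gives (a).

If $P_0$ is discrete with set of atoms $S$, replace $\lambda$ by $P_0+\lambda|_{S^c}$. This does not change the Bayes rule, and it makes $p_0=1_S$, so the entropy assumption of Theorem 5 holds. Let $\mathcal H$ consist of the finite subsets of $S$. Every density has shape $\mathcal H$. Also $E\Gamma_n\to0$, because the empirical distribution converges in total variation. The binomial bound $\Pr(N\le EN/2)\le e^{-EN/8}$ and (12) give

$$\omega_n=\sum_{x\in S}E\big(na(x)-2N_n(\{x\})\big)_+\le C\kappa_n^* .$$

Theorem 5 now gives (a).

*Theorem 1(a).* If $v_n$ is bounded, then $P_0$ is discrete, and Theorem 2 applies with the gauge $R_n+\sqrt n$. If $v_n$ is unbounded, so is $\kappa_n$, and we use (14) and Lemma 4(b).

It remains to identify the condition on the masses. Taking $n=\lfloor1/a_j\rfloor$ gives $\sum_{i\ge j}a_i\le2a_j\sup_n\kappa_n$. Conversely, suppose $P_0$ is discrete with $\sum_{i\ge j}a_i\le Ca_j$ for all $j$. Using the first $j$ with $a_j\le1/n$, if there is one, gives $\kappa_n\le C$. Now apply (13).

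*Theorem 1(b).* Under (1), $\hat P_n(A)\to P_0(A)$ almost surely for each fixed set $A$, by Schwartz's theorem in the form of [1, Lemma 5]. For finite support this gives $\Delta_n\to0$. Every other $P_0$ has sets of arbitrarily small positive probability, and Lemma 4(c) applies.

*Theorem 4, second statement.* If $\limsup v_n/K_n>0$, the support is infinite and $K_n\to\infty$. By (13) and the monotonicity of $K_n$, we have $\kappa_n\ge cK_n$ for infinitely many $n$. Apply (14) and Lemma 4(a). ∎

**Proof of Theorem 3.** Let $\mathcal H$ consist of the finite unions of open half-spaces with rational coefficients. By strict separation of a point from a compact convex set, every unimodal density has shape $\mathcal H$. For a distribution with a Lebesgue density, empirical probabilities converge almost surely, uniformly over convex Borel sets (Ranga Rao [19]). So $E\Gamma_n\to0$.

For the negative statements we use Lemma 4 with $\psi(x)=-|x|$. If $p_0$ is log-concave and the sets $H$ are unions of open half-spaces, all the densities in that lemma are log-concave.

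(a) On the line, a member of $\mathcal H$ is the whole line or a union of at most two disjoint half-lines. Apply the probability integral transform and round the probabilities of the half-lines down to multiples of $1/n$. With $Y_j$ binomial$(n,j/n)$, this gives

$$\omega_n\le2\Big(1+\sum_{j=1}^nE(j-2Y_j)_+\Big)\le2\Big(1+\sum_{j\ge1}je^{-j/8}\Big).$$

So $\omega_n$ is bounded and Theorem 5 applies.

(b) The first statement is Lemma 4(c), applied to half-spaces. The second follows from Lemmas 3(c) and 4(b).

(c) The nonempty closed convex subsets of a ball have a $\delta$-net in Hausdorff distance with at most $\exp(C\delta^{-(d-1)/2})$ elements (Bronshtein [20]). Enlarge each element by $\delta$, take complements in the ball, and include the ball itself. By Steiner's formula and the boundedness of $p_0$, each $H\in\mathcal H$ contains one of the resulting sets $H'$ with $P_0(H\setminus H')\le C\delta$.

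For every fixed $H'$,

$$E\exp\big(nP_0(H')/2-N_n(H')\big)\le1 .$$

Bounding the exponential of a maximum by the sum of the exponentials, we obtain

$$\omega_n\le Cn\delta+C\delta^{-(d-1)/2}.$$

The choice $\delta=n^{-2/(d+1)}$ gives $\omega_n\le Cn^{(d-1)/(d+1)}$. Theorem 5 proves sufficiency.

Conversely, an open half-space of probability $1/n$ cuts from the ball a cap of height $O(n^{-2/(d+1)})$ and diameter $O(n^{-1/(d+1)})$. There are therefore at least $cn^{(d-1)/(d+1)}$ disjoint caps of this probability. For all large $n$, Lemma 3(b) gives an $(n,h_n)$-trap with $h_n=cn^{-(d+3)/(2d+2)}$. If $\rho_nh_n$ does not tend to zero, apply Lemma 4(a) along a subsequence on which it is bounded away from zero. This gives a prior on log-concave densities with $R_n=O(\rho_n)$ and $E\Delta_n\not\to0$. ∎
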